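# Audited Multiarm Bandits: The Price of Repairing the T-Test for an Arbitrary Base Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data gathered by a bandit algorithm can invalidate the ordinary T-test. The randomized multiarm bandit (rMAB) method responds by wrapping a chosen base algorithm in extra pulls that ignore the rewards. We determine how far this idea can be taken by wrappers that run one copy of the base algorithm and pass it unaltered, unscreened rewards. Suppose a wrapper may multiply the expected number of suboptimal pulls by $L$ and add $B$ more, where $B\to\infty$ and $B=o(T)$. For two unit-variance Gaussian arms, wrappers that ignore the rewards can hold the one-sided T-test asymptotically at its level for all base algorithms if and only if $L/\log\log(T/B)\to\infty$. We then construct a wrapper that reads some rewards and removes the dependence on the horizon. When the reward variances are bounded above and below and the kurtoses are bounded, its T-statistics are within $O(L^{-1/2})$ of normal for every base algorithm and any number of arms. The bound also holds after the base algorithm stops the experiment and selects the arms to be tested. A matching lower bound for two Gaussian arms shows that the rate $L^{-1/2}$ is optimal.

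**Keywords:** Adaptive data collection. Black-box reduction. Regret. Type I error. Post-selection inference.

## 1 Introduction

An adaptive experiment often serves two users. The first runs a bandit algorithm to limit the use of inferior treatments. The second receives the data and computes sample means, T-tests and confidence intervals. Adaptive sampling, stopping and selection can all bias those means (Xu et al. [2013], Nie et al. [2018], Shin et al. [2019]).

One remedy is to change the analysis, for example through adaptive weights (Hadad et al. [2021]). Liang and Bojinov [2023] mix an arbitrary algorithm with uniform sampling and use weighted confidence sequences. Another remedy is to keep the analysis and use a special algorithm. Neel and Roth [2018] bound the bias under differential privacy. Classical Wald inference has been justified for UCB (Khamaru and Zhang [2024]), optimistic Thompson sampling (Yan and Zhong [2026]) and regularized mirror descent (Halder et al. [2026]). Wang et al. [2026] find the leading bias of stable index algorithms.

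Zhao et al. [2024] aim to keep both the analysis and the experimenter's algorithm. Their rMAB method follows that algorithm, except that with probability $\lambda_t=K/t$ it pulls an arm chosen without regard to the rewards. They prove logarithmic regret for two base algorithms and support the gain in inference by simulation. This raises the question of what such a wrapper can guarantee, and at what cost in regret.

This paper gives three answers.

(i) A new wrapper, the audited MAB (aMAB), brings T-statistics within $\epsilon$ of normal at a regret factor $O(\epsilon^{-2})$, after $O(\epsilon^{-2})$ initial pulls of each arm. The constants depend only on bounds for the variances and kurtoses.

(ii) For two unit-variance Gaussian arms, no wrapper in the sense of Section 2 achieves a factor of smaller order for all base algorithms, even with $o(T)$ additional pulls.

(iii) In that model, wrappers that ignore the rewards need a further iterated-logarithm factor, for which we find the exact constant.

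Thus independence from the rewards, the principle behind rMAB, is what prevents a constant price.

The construction borrows several ideas. Withholding rewards from the algorithm appears in Xu et al. [2013] and Nie et al. [2018]. Detecting overfitting by comparison with a holdout appears in Dwork et al. [2015], and letting a first sample fix the size of a second goes back to Stein [1945]. Our lower bounds use the classical iterated-logarithm argument for optional stopping (Robbins [1952]) and integration by parts over the parameter, in the manner of Woodroofe [1989]. The new ingredient is a rule that adds data in proportion to a squared holdout discrepancy. Wald's second identity then bounds its expected cost, whatever the base algorithm does.

Section 2 defines wrappers and exhibits a failure of rMAB. Section 3 presents aMAB and the main theorems. Section 4 compares the guarantees with earlier ones, and Section 5 discusses their limits. The Appendix contains all proofs.

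## 2 Challenges in Repairing an Arbitrary Bandit Algorithm

There are $K$ arms with independent, identically distributed rewards. Arm $k$ has mean $\mu_k$, variance $\sigma_k^2\in(0,\infty)$, kurtosis $\kappa_k=\mathbb E(X-\mu_k)^4/\sigma_k^4$ and gap $\Delta_k=\max_j\mu_j-\mu_k$. If it is pulled $N_k=N_k(T)$ times, the expected regret is $\mathbb E[R(T)]=\sum_k\Delta_k\mathbb E[N_k(T)]$.

Let $\hat\mu_k$ and $\hat\sigma_k^2$ be the usual sample mean and variance of **all** rewards from arm $k$. For $c\in\mathbb R^K$ with one or two nonzero entries, put

$$\mathcal T_c=\frac{\sum_k c_k(\hat\mu_k-\mu_k)}{\big(\sum_k c_k^2\hat\sigma_k^2/N_k\big)^{1/2}},\tag{1}$$

with $\mathcal T_c=0$ when this is undefined. This includes the one-sample and the two-sample (Welch) T-statistics at a true null value.

A *base algorithm* $A$ maps its random seed, and the labelled rewards reported to it so far, to a requested arm. It may be tuned to the horizon. When it runs alone, each request is pulled and reported. We write $N_k^A(t)$ for the resulting counts.

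A *wrapper* runs one copy of $A$ and sees its requests. It chooses which arms to pull, which rewards to read, and which to report to $A$. A reward may be reported at most once, without alteration, and only if the wrapper has not already read it. The wrapper is *reward-blind* if it never reads a reward. It has *cost* $(L,B)$ if

$$\mathbb E[N_k(T)]\le L\,\mathbb E[N_k^A(T)]+B\tag{2}$$

for every base algorithm, every instance in the model, and every suboptimal arm $k$.

The rMAB method is a reward-blind wrapper. This covers its water-filling version, which pulls a least-sampled arm. It also covers its uniform version, which we take to be uniform over all arms or over those not currently requested.

Our lower bounds concern the *Gaussian model*: $K=2$, with unit-variance normal rewards and arbitrary means. Fix $\alpha\in(0,1/2)$, and let $z=\Phi^{-1}(1-\alpha)$ and $\mathcal T=\mathcal T_{(1,-1)}$. The one-sided test has type I error $\mathbb P(\mathcal T>z)$. Define

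$$\alpha_T(L,B)=\inf_{\text{wrappers of cost }(L,B)}\ \sup_{A,\mu}\ \mathbb P_\mu(\mathcal T>z),\tag{3}$$

and define $\alpha_T^{\rm blind}(L,B)$ by restricting the infimum to reward-blind wrappers.

The following example shows that rMAB offers no general protection, even when its regret is logarithmic.

**Proposition 2.1** *In the Gaussian model, consider any deterministic rMAB schedule with $\Lambda_T=\sum_{t\le T}\lambda_t=o(T)$. There are base algorithms $A_T$ for which rMAB has both of the following properties.*

1. *At every fixed instance with gap $\Delta>0$, $\mathbb E[R(T)]\le 32\log T/\Delta+(\Lambda_T+4)\Delta$ for all large $T$.*
2. *At $\mu_1=\mu_2=0$, the type I error tends to one.*

## 3 Audited Multi-Armed Bandits

The aMAB method answers each request with three kinds of pulls. A *reported* reward goes to the base algorithm. An *audit* reward is read only by the wrapper. *Sealed* rewards are read by nobody until the analysis.

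Let $X_{k,i}$ and $Y_{k,i}$ be the $i$-th reported and audit rewards of arm $k$. Define the discrepancy and the water level by

$$D_k(n)=\sum_{i=1}^n(X_{k,i}-Y_{k,i}),\qquad w_k(n)=1+n+\sum_{i=1}^n(X_{k,i}-Y_{k,i})^2+\max_{0\le i\le n}D_k(i)^2.\tag{4}$$

> **Input:** a base algorithm $A$ and an integer $M\ge2$.
>
> Make $M$ sealed pulls of each arm. Then repeat the following round until the experiment ends.
>
> 1. Let $k$ be the arm requested by $A$, and suppose this is its $n$-th request for $k$.
> 2. Pull arm $k$, report the reward $X_{k,n}$ to $A$, and read it.
> 3. Pull arm $k$ again and read the reward $Y_{k,n}$.
> 4. Make sealed pulls of arm $k$ until it has $\lceil Mw_k(n)\rceil$ of them in total.
>
> **Algorithm 1:** The aMAB algorithm.

Suppose the base algorithm abandons an arm after an unusually bad run. Then $D_k^2$ is large, and Step 4 adds enough sealed rewards to dilute that run. A single such correction can be expensive. However, $\mathbb E[D_k(n)^2]=2\sigma_k^2\mathbb E[n]$ even when $n$ is chosen adaptively, so the expected cost is only a constant factor.

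**Theorem 3.1** *Run aMAB with any base algorithm and any number of arms.*

*(a) For every $T$ and $k$,*

$$\mathbb E[N_k(T)]\le(2+M+10M\sigma_k^2)\,\mathbb E\big[N_k^A(\lceil T/M\rceil)\big]+M+1.$$

*(b) Suppose $\beta=\max_k\max(\sigma_k^{-2},\kappa_k)$ is finite. For every fixed $T\ge KM$, every $c$ as in (1) and every $k$,*

$$\sup_x|\mathbb P(\mathcal T_c\le x)-\Phi(x)|\le C\sqrt{\frac\beta M},\qquad |\mathbb E\hat\mu_k-\mu_k|\le8\sqrt{\frac\beta M}\,\Big(\mathbb E\frac{\sigma_k^2}{N_k}\Big)^{1/2},$$

*where $C$ is an absolute constant.*

*(c) Suppose instead that $A$ ends the experiment by its own stopping rule, after an almost surely finite number $\nu$ of rounds, and that the last round is completed. Then (a) holds with $N_k^A(\nu)$ on the right. If $\beta<\infty$, the bounds in (b) hold almost surely conditionally on the seed of $A$ and all rewards reported to it. In particular, $A$ may choose $c$ and $k$.*

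The next theorem shows that this exchange rate between regret and type I error is optimal.

**Theorem 3.2** *In the Gaussian model, fix $L\ge1$ and let $B_T\to\infty$ with $B_T=o(T)$. There are absolute constants $c_0,C_0>0$ such that*

$$\alpha+\frac{c_0\alpha}{\sqrt L}\le\liminf_{T\to\infty}\alpha_T(L,B_T)\le\limsup_{T\to\infty}\alpha_T(L,B_T)\le\alpha+\frac{C_0}{\sqrt L}.$$

Reward-blind wrappers operate on a different scale. Put

$$g(\ell)=\Phi(\ell^{-1/2}-z)\quad(\ell>0),\qquad g(0)=1.$$

**Theorem 3.3** *In the Gaussian model, let $L_T\ge1$, $B_T\to\infty$ and $B_T=o(T)$. Suppose that*

$$\frac{L_T}{2\log\log(T/B_T)}\to\ell,\qquad\text{where }\ell=0\text{ or }1\le\ell<\infty.$$

*Then $\alpha_T^{\rm blind}(L_T,B_T)\to g(\ell)$.*

Both minimax errors are nonincreasing in $L$. Under the stated conditions on $B_T$, the two theorems therefore give

$$\limsup_T\alpha_T(L_T,B_T)\le\alpha\iff L_T\to\infty,$$

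$$\limsup_T\alpha_T^{\rm blind}(L_T,B_T)\le\alpha\iff \frac{L_T}{\log\log(T/B_T)}\to\infty.$$

## 4 Comparison with Existing Methods

These comparisons follow from the theorems. No simulations are reported.

### 4.1 Bias

Wang et al. [2026] show that, for generalized UCB rules at a fixed instance, the standardized bias of a suboptimal arm decays like the inverse square root of the regret. Theorem 3.1 gives an analogous upper bound in terms of the regret *factor*. It holds for every base algorithm, in finite samples, and uniformly in the gaps.

### 4.2 Regret

For rewards in $[0,1]$, the factor in Theorem 3.1(a) is at most $2+3.5M$. Logarithmic regret is therefore preserved when $M$ is fixed.

Now take MOSS (Audibert and Bubeck [2009]), whose regret over $t$ rounds is $O(\sqrt{Kt})$, and tune it to $\lceil T/M\rceil$ rounds. For $T\ge KM$, aMAB then has regret $O(\sqrt{MKT})$ and normal approximation error $O(\sqrt{\beta/M})$. For fixed $\beta$, an arbitrarily slowly growing factor over the minimax regret thus suffices for asymptotic validity. The guarantee of Halder et al. [2026] for regularized mirror descent carries a polylogarithmic factor.

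### 4.3 Statistical Inference

Take $\alpha=0.05$ and ask for a worst-case type I error of $0.06$ in the Gaussian model. By Theorem 3.3, a reward-blind wrapper asymptotically needs $L\approx246\log\log(T/B)$. By Theorem 3.2, a constant $L$ suffices once the wrapper reads rewards.

Theorem 3.1(c) also applies to best-arm identification rules such as lil'UCB, whose selected arm has an upward-biased sample mean (Shin et al. [2019]). Under aMAB the distribution of the selected arm is unchanged. For bounded variances the expected sample size is multiplied by $O(M)$. The ordinary interval for the selected arm has conditional coverage within $O(\sqrt{\beta/M})$ of its nominal value, with no dependence on $K$.

## 5 Discussion

For Gaussian arms, no sublinear number of extra pulls repairs the T-test for all base algorithms. A multiplicative cost is necessary. For a fixed small tolerance, that cost can stay bounded as the horizon grows only if the wrapper reads the rewards.

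The lower bounds are worst cases over base algorithms. They do not imply that a particular algorithm needs repair, and they do not contradict the simulations of Zhao et al. [2024]. They also do not cover methods that alter rewards or run several copies of the base algorithm.

We have required that the ordinary statistic be computed from all the data. An analyst who knows which rewards were sealed could use those alone. Finally, the constants in Theorems 3.1 and 3.2 are not optimized, and the sharp constant in Theorem 3.2 remains open.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

V. Bentkus, M. Bloznelis, and F. Götze. A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *Journal of Theoretical Probability*, 9, 1996.

L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

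C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. The reusable holdout: Preserving validity in adaptive data analysis. *Science*, 349, 2015.

V. Hadad, D. Hirshberg, R. Zhan, S. Wager, and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 118, 2021.

B. Halder, I. Sengupta, K. Chowdhury, S. Praharaj, and K. Khamaru. Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem. arXiv:2603.10184, 2026.

K. Khamaru and C.-H. Zhang. Inference with the upper confidence bound algorithm. arXiv preprint, 2024.

B. Liang and I. Bojinov. An experimental design for anytime-valid causal inference on multi-armed bandits. arXiv:2311.05794, 2023.

S. Neel and A. Roth. Mitigating bias in adaptive data gathering via differential privacy. *ICML*, 2018.

X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.

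H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58, 1952.

Q.-M. Shao. An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's Method and Applications*, 2005.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 1945.

L. Wang, Y. Chen, and J. Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.

M. Woodroofe. Very weak expansions for sequentially designed experiments: Linear models. *Annals of Statistics*, 17, 1989.

M. Xu, T. Qin, and T.-Y. Liu. Estimation bias in multi-armed bandit algorithms for search advertising. *NeurIPS*, 2013.

S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014, 2026.

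Z. Zhao, T. Wang, and B. Ji. Randomized multiarm bandits: An improved adaptive data collection method. *Statistical Analysis and Data Mining*, 2024.

## 6 Appendix

### 6.1 Notations

Write $\phi$ for the standard normal density and $\bar\Phi=1-\Phi$. The letter $C$ denotes absolute constants.

A reward is unread when the decision to report it is made, so its value may be drawn at that moment. Hence the rewards reported from arm $k$ form an initial segment of an i.i.d. sequence $X_{k,1},X_{k,2},\dots$. These sequences are independent of each other and of all seeds.

The following conventions apply to the Gaussian model.

* Put $s^2=1/N_1+1/N_2$ and $Z=\{\hat\mu_1-\hat\mu_2-(\mu_1-\mu_2)\}/s$.

* The rewards of an arm, in the order pulled, also form an initial segment of an i.i.d. sequence. By the strong law, $\mathbb P(N_k\ge n,\ |\hat\sigma_k^2-1|>\epsilon)\to0$ as $n\to\infty$, uniformly in the design and the means. So if $\min_kN_k\ge n_T\to\infty$ on an event $\mathcal E$, then for each fixed $\epsilon>0$,

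$$\mathbb P(Z>z+\epsilon,\mathcal E)-o(1)\le\mathbb P(\mathcal T>z,\mathcal E)\le\mathbb P(Z>z-\epsilon)+o(1).\tag{5}$$

* The *commit rule* $C_{n,j}$ requests the arm with fewer reports (arm 1 in a tie) until both have at least $n$ reports. It then requests arm $j$ forever. Let $\mathbb P_\mu^{n,j}$ be the law of the wrapped experiment with this base algorithm. If $B\le n\le T/2$ and arm $j$ is strictly optimal, cost $(L,B)$ implies

$$\mathbb E_\mu^{n,j}[N_{3-j}]\le(L+1)n.\tag{6}$$

* Let $\mathcal E_n$ be the event that both arms receive $n$ reports during the experiment. With common randomness, the runs against $C_{n,1}$ and $C_{n,2}$ agree until this happens. In particular, they agree entirely on $\mathcal E_n^c$.

Inequality (6) is the only consequence of the cost assumption used in the lower bounds.

### 6.2 Proof for Theorem 3.1

Generate the reported, audit and sealed rewards from three independent tables. The sequence of requests is then the one that $A$ makes when run alone on the table $X$.

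**Step 1.** Each round takes more than $M$ pulls, so at most $t=\lceil T/M\rceil$ rounds begin by time $T$. With $n=N_k^A(t)$, we have

$$N_k(T)\le2n+Mw_k(n)+1.$$

Indexed by rounds, $D_k(N_k^A(\cdot))$ is a martingale. Its increment has conditional variance $2\sigma_k^2$ when $k$ is requested, and is zero otherwise. This and Doob's inequality give

$$\mathbb E\sum_{i\le n}(X_{k,i}-Y_{k,i})^2=2\sigma_k^2\mathbb E[n],\qquad \mathbb E\max_{i\le n}D_k(i)^2\le8\sigma_k^2\mathbb E[n].$$

Substitution in (4) proves (a). For the stopped version, use $\min(\nu,t)$ rounds and let $t\to\infty$ by monotone convergence.

**Step 2.** Call the reported and audit rewards *open*. Let $r_k$ be the number of open rewards of arm $k$. After subtracting $\mu_k$ from each, let $V_k$ be their sum and $Q_k$ their sum of squares. Define

$$\gamma_k^2=\frac{V_k^2+Q_k}{\sigma_k^2N_k}+\frac{r_k}{N_k}.$$

**Lemma 6.1** *In case (b), $\mathbb E[\gamma_k^2]\le64\beta/M$. In case (c), this holds almost surely conditionally on the seed of $A$ and the whole table $X$.*

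**Lemma 6.2** *Suppose the open rewards are fixed numbers, and each arm also has a fixed number $m_k\ge M$ of independent sealed rewards. With $\gamma^2=\sum_{k:c_k\ne0}\gamma_k^2$,*

$$\sup_x|\mathbb P(\mathcal T_c\le x)-\Phi(x)|\le C\big(\gamma+\sqrt{\beta/M}\big).$$

**Step 3.** Condition on the seed and on the tables $X$ and $Y$. All counts are now fixed, and the sealed rewards keep their original law. Apply Lemma 6.2, take expectations, and use Lemma 6.1. This gives the first bound in (b).

Under the same conditioning, $\hat\mu_k-\mu_k$ has mean $V_k/N_k$. Its absolute value is at most $\gamma_k\sigma_k/\sqrt{N_k}$, so Cauchy–Schwarz gives the bias bound.

For (c), average only over $Y$ and use the conditional part of Lemma 6.1. Everything that $A$ has seen or chosen is a function of its seed and $X$. ∎

### 6.3 Proof for Theorem 3.2

With unit variances, aMAB has cost $(12M,M+1)$, and $\beta=3$. For $L\ge24$, the upper bound follows from Theorem 3.1 with $M=\lfloor L/12\rfloor$. For smaller $L$ it holds after enlarging $C_0$.

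For the lower bound, take any sequence of wrappers with cost $(L,B_T)$. Put $n=\lceil B_T\rceil$, $a=n^{-1/2}$, $\mathcal E=\mathcal E_n$ and $\mathbb P_\mu^j=\mathbb P_\mu^{n,j}$. Fix $x>z$ and $h\ge1$, and consider the square

$$\mathcal S=[a,(h+1)a]\times[-ha,0].$$

Arm 1 is strictly optimal throughout $\mathcal S$. All $o(1)$ terms below are uniform over $\mu\in\mathcal S$.

**Step 1.** We show that the wrapper must follow the commit rules. Fix an integer $r$ and let $\mu'=(\mu_1,(h+2)a)$. Arm 2 is strictly optimal at $\mu'$, so (6) gives, for large $T$,

$$\mathbb P_{\mu'}^2(N_2\le rn)\le\mathbb P_{\mu'}^2(N_1\ge T/2)\le2(L+1)n/T=o(1).$$

The event $\{N_2\le rn\}$ depends on arm 2 only through its first $rn$ rewards. Their likelihood ratio between $\mu$ and $\mu'$ has second moment at most $\exp\{r(2h+2)^2\}$. By Cauchy–Schwarz,

$$\mathbb P_\mu^2(N_2\le rn)=o(1).\tag{7}$$

The two runs agree on $\mathcal E^c$, so

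$$\mathbb P_\mu(\mathcal E^c)\le\mathbb P_\mu^1(N_2>rn)+\mathbb P_\mu^2(N_2\le rn)\le(L+1)/r+o(1).$$

Since $r$ is arbitrary, $\mathbb P_\mu(\mathcal E)=1-o(1)$.

**Step 2.** For $\mu\in\mathcal S$, let $\xi=n^{-1/2}\sum_{i\le n}(X_{2,i}-\mu_2)$. Define a base algorithm $A_\mu$ that explores like the commit rules. It then commits to arm 1 with probability $\Phi(-\xi)$, and otherwise to arm 2. With $H_1=\Phi(-\xi)\mathbf 1_{\mathcal E}$ and $H_2=\Phi(\xi)\mathbf 1_{\mathcal E}$,

$$\mathbb P_\mu^{A_\mu}(Z>x,\mathcal E)-\bar\Phi(x)\mathbb P_\mu(\mathcal E)=\sum_{j=1}^2\mathbb E_\mu^j\big[H_j\{\mathbf 1(Z>x)-\bar\Phi(x)\}\big].\tag{8}$$

**Step 3.** Let $f(y)=\{\Phi(\min(x,y))-\Phi(x)\Phi(y)\}/\phi(y)$. This function is absolutely continuous, with $0<f\le1$ and $|f'|\le1$ (Chen et al. [2011], Chapter 2). For $y\neq x$ it satisfies

$$yf(y)-f'(y)=\mathbf 1(y>x)-\bar\Phi(x).$$

The Mills ratio bound $\bar\Phi(y)/\phi(y)\ge1/(1+y)$, valid for $y\ge0$, gives

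$$f(y)\ge\bar\Phi(x)/(1+|y|).\tag{9}$$

With $(c_1,c_2)=(1,-1)$, define

$$F_k^j(\mu)=\mathbb E_\mu^j\Big[\frac{c_kH_jf(Z)}{N_ks}\Big],\qquad G_j(\mu)=\mathbb E_\mu^j\Big[\mathbf 1_{\mathcal E}\frac{\sqrt n\,\phi(\xi)f(Z)}{N_2s}\Big].$$

The policy defining $\mathbb P_\mu^j$ does not depend on $\mu$, so its score for $\mu_k$ is $N_k(\hat\mu_k-\mu_k)$. Writing $\partial_k=\partial/\partial\mu_k$, we also have

$$\partial_kZ=-c_k/s,\qquad \partial_1H_j=0,\qquad \partial_2H_1=-\partial_2H_2=\sqrt n\,\phi(\xi)\mathbf 1_{\mathcal E}.$$

Gaussian exponential moments and the bounds on $f$ justify differentiation under the expectation. This yields

$$\sum_k\partial_kF_k^j=\mathbb E_\mu^j\big[H_j\{Zf(Z)-f'(Z)\}\big]+(-1)^jG_j.$$

Hence the right side of (8) equals

$$G_1-G_2+\sum_{j,k}\partial_kF_k^j.\tag{10}$$

**Step 4.** On $\mathcal E$ we have $1/(N_ks)\le N_k^{-1/2}\le a$. Each $F_k^j$ therefore has constant sign and absolute value at most $a$. Since $\mathcal S$ has side $ha$, the average over $\mathcal S$ of the last sum in (10) is at least $-4/h$.

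Also, $G_2\le r^{-1/2}+\mathbb P_\mu^2(N_2\le rn)$ for every $r$. So $G_2=o(1)$ by (7).

To bound $G_1$, put $m=20(L+1)n$. We use (6), Markov's inequality and the martingale identity $\mathbb E[N_k^2(\hat\mu_k-\mu_k)^2]=\mathbb E[N_k]$. Under $\mathbb P_\mu^1$, each of the following inequalities fails with probability at most $1/20$:

$$N_2\le m,\qquad N_2|\hat\mu_2-\mu_2|\le\sqrt m,\qquad N_1|\hat\mu_1-\mu_1|\le\sqrt{20T},\qquad|\xi|\le2.$$

The last case holds because $\xi$ is standard normal. For large $T$, all four hold together with $\mathcal E$ with probability at least $1/2$. On that event $N_1\ge T/2\ge N_2$, and so

$$N_2s\le\sqrt{2N_2},\qquad 1+|Z|\le1+\sqrt{40}+\sqrt{m/N_2}\le9\sqrt{m/N_2}.$$

By (9),

$$G_1\ge\frac{\phi(2)\bar\Phi(x)}{18\sqrt{40(L+1)}}\ge\frac{c_0\bar\Phi(x)}{\sqrt L}.$$

**Step 5.** Averaging (8) over $\mathcal S$ shows that some $\mu\in\mathcal S$ satisfies

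$$\mathbb P_\mu^{A_\mu}(Z>x,\mathcal E)\ge\bar\Phi(x)(1+c_0/\sqrt L)-4/h-o(1).$$

Apply (5) and let $T\to\infty$. Then let $x\downarrow z$ and $h\to\infty$. ∎

### 6.4 Proof for Theorem 3.3 and Proposition 2.1

Drop the subscripts on $L_T$ and $B_T$. Put

$$\rho=\min(T/B,\sqrt T),\qquad n_-=\lceil T/\rho\rceil,\qquad n_+=\lfloor T/\sqrt\rho\rfloor.$$

Then $\rho\to\infty$, $\log\log\rho\sim\log\log(T/B)$ and $n_-\ge\max(B,\sqrt T)$. Since $L=O(\log\log\rho)$, we also have $(L+1)n_+/T\to0$.

**Lemma 6.3** *There is $u=u_T>0$ with $u^2\sim2\log\log\rho$ such that, with probability tending to one, a standard Gaussian random walk satisfies $S(n)\le-u\sqrt n$ for some $n\in[n_-,n_+]$.*

**Lemma 6.4** *If $\ell\ge1$, then $g(y)\ge g(\ell)+g'(\ell)(y-\ell)$ for all $y\ge0$.*

**Step 1.** Let $S_k(n)=\sum_{i\le n}X_{k,i}$. Let $\tau$ be the first $n\ge1$ at which one of the following holds:

* (I) $|S_1(n)-S_2(n)|\ge\sqrt{8n\log T}$;
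* (II) $n_-\le n\le n_+$ and $S_2(n)\le-u\sqrt n$.

The base algorithm $A_T$ requests the less-reported arm (arm 1 in a tie) until both have $\tau$ reports. It then commits to an arm $J$, which is the arm with the larger sum if (I) holds, and arm 1 otherwise. Its requests are exactly those of $C_{\tau,J}$.

At any instance, a union bound shows that with probability at least $1-2/T$,

$$|S_1(n)-S_2(n)-n(\mu_1-\mu_2)|<\sqrt{8n\log T}\quad\text{for all }1\le n\le T.\tag{11}$$

Now take $\mu_1=\mu_2=0$. By (11) and Lemma 6.3, the event

$$\Omega=\{n_-\le\tau\le n_+,\ J=1,\ S_2(\tau)\le-u\sqrt\tau\}$$

has probability tending to one.

**Step 2.** Consider a reward-blind wrapper satisfying (6), with seed $\omega$. Against $C_{n,j}$, its counts $N_k(n,j)$ and the event $\mathcal E_n$ depend only on $\omega$. Thus $\mathbb E[N_{3-j}(n,j)]\le(L+1)n$ for $n\in[n_-,n_+]$, whatever the means are.

On $\mathcal E_n^c$ we have $N_2(n,1)+N_1(n,2)=T$. Therefore

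$$\mathbb P(\mathcal E_n^c)\le2(L+1)n_+/T=o(1).$$

Against $A_T$, the counts on $\Omega$ are $N_k(\tau,1)$, and the table $X$ is independent of $\omega$. It follows that $\mathbb P(\Omega\cap\mathcal E_\tau)\to1$ and that $N_2/T\to0$ in probability. With $\Gamma=N_2/(u^2\tau)$, it also follows that

$$\mathbb E[\Gamma\mathbf 1_\Omega]\le(L+1)/u^2\to\ell.\tag{12}$$

**Step 3.** Condition on $\omega$ and on the first $\tau$ pairs of the table $X$. On $\Omega\cap\mathcal E_\tau$ the counts are fixed, and all the other collected rewards are independent standard normals. So $Z$ is conditionally normal, with mean

$$\sqrt{\frac{N_2}{TN_1}}\,S_1(\tau)-\sqrt{\frac{N_1}{TN_2}}\,S_2(\tau)\ \ge\ \sqrt{\frac{N_1}{T}}\,\Gamma^{-1/2}-\frac{|S_1(\tau)|}{\sqrt{N_1}}.$$

When $N_2\le N_1$, its variance lies in $[1-1/(u^2\Gamma),\,1]$.

Kolmogorov's inequality gives $\max_{n\le n_+}|S_1(n)|=o_P(\sqrt T)$. Hence, for some deterministic $\delta_T\to0$, the mean is at least $(1-\delta_T)\Gamma^{-1/2}-\delta_T$ with probability tending to one.

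If $\Gamma\le1/u$, this lower bound tends to infinity. If $\Gamma>1/u$, the variance is at least $1-1/u$. In both cases the conditional probability of $Z>z+\epsilon$ is at least $g(\Gamma)-\epsilon-o(1)$, uniformly in $\Gamma$. By (5),

$$\liminf_T\mathbb P(\mathcal T>z)\ge\liminf_T\mathbb E[g(\Gamma)\mathbf 1_\Omega].$$

If $\ell=0$, then (12) gives $\Gamma\to0$ in probability, and the right side equals one. If $\ell\ge1$, it is at least $g(\ell)$ by Lemma 6.4, (12) and $g'(\ell)<0$. This proves the lower bound.

**Step 4.** The upper bound is trivial for $\ell=0$, so let $\ell\ge1$. Put $b=\lfloor B\rfloor$ and $M=\lfloor L\rfloor$. Pull each arm $b$ times without reporting. Then answer each request with $M$ pulls, and report only the last. This reward-blind wrapper has cost $(L,B)$.

Take any base algorithm and any means, and now center $S_k(n)$ by subtracting $n\mu_k$. If arm $k$ has $n_k$ reports, then $b+Mn_k\le N_k\le T$. Given the seed and the table $X$, the statistic $Z$ is normal. Its variance lies in $[1-1/M,1]$, and its mean is at most $\sum_k|S_k(n_k)|/\sqrt{N_k}$.

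One arm has $N_k\ge T/2$. Its term is $O_P(M^{-1/2})=o_P(1)$ by Kolmogorov's inequality.

To bound the other term, fix $q>1$ and put $y=q/\sqrt\ell$. Group the values of $n$ according to $bq^i\le b+Mn<bq^{i+1}$. There are at most $1+\log_q(T/b)$ relevant groups. For each group and each arm, the Gaussian maximal inequality gives

$$\mathbb P\Big(\max_{n\le bq^{i+1}/M}|S_k(n)|>y\sqrt{bq^i}\Big)\le2e^{-y^2M/(2q)}=\{\log(T/B)\}^{-q+o(1)}.$$

The sum of these bounds tends to zero. So the conditional mean of $Z$ is at most $q/\sqrt\ell+o_P(1)$, uniformly in $A$ and $\mu$. Apply (5) and let $q\downarrow1$. This completes the proof of Theorem 3.3.

**Step 5.** The rMAB method reports every reward. Against $C_{n,j}$, arm $3-j$ is requested only while it has fewer than $n$ reports. Counting the initial pull and the randomized pulls, its expected count is at most $n+1+\Lambda_T$. So (6) holds with $L=1$ and $B=1+\Lambda_T+\log T$. Steps 1–3 with $\ell=0$ show that the type I error tends to one.

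At a fixed instance with gap $\Delta>0$, suppose (11) holds. Then rule (I) selects the better arm by $n=\lceil32\log T/\Delta^2\rceil$, which is below $n_-$ for large $T$. The failure of (11) contributes at most two pulls in expectation. Hence the suboptimal arm is pulled at most $32\log T/\Delta^2+\Lambda_T+4$ times in expectation. This proves Proposition 2.1. ∎

### 6.5 Proofs of the Lemmas

**Proof of Lemma 6.1.** Fix $k$ and omit it from the notation. Put $\xi_i=X_i-\mu$, $\eta_i=Y_i-\mu$ and $U(j)=\sum_{i\le j}\eta_i$.

At time $T$, suppose that $n$ rounds of arm $k$ have begun, $n'$ are complete, and $n''$ audit rewards have been drawn. Then $n-1\le n'\le n''\le n$ and $N\ge Mw(n')$.

The count $n$ depends on this arm's audit rewards, because they affect the lengths of the rounds. We first bound it by a count that does not.

Imagine that the procedure runs forever. Let $a_i$ be the number of pulls of other arms before the $i$-th round of arm $k$, with $a_i=\infty$ if there is no such round. The sequence $(a_i)$ is determined by the seed, the table $X$, and the audit rewards of the other arms. Thus

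$$\bar n=\max\{i\ge1:a_i+Mi<T\},\qquad\max\emptyset=0,$$

is independent of $(\eta_i)$.

At least $Mi$ pulls of arm $k$ precede its $i$-th round, so $n\le\bar n$. We claim that $N\ge M\bar n$. This is immediate if $n=\bar n$. If $n<\bar n$, round $\bar n$ has not begun, so $N\ge T-a_{\bar n}>M\bar n$.

If $\bar n=0$, then $\gamma=0$. Otherwise put $U^*=\max_{j\le\bar n}|U(j)|$ and $\Xi=\sup_i|\xi_i|/\sqrt i$. We have

$$V=D(n')+U(n')+U(n'')+\xi_n\mathbf 1(n>n').$$

Together with $\xi_i^2\le2(\xi_i-\eta_i)^2+2\eta_i^2$, this gives

$$V^2\le3\{w(n')+4U^{*2}+\bar n\Xi^2\},\qquad Q\le2w(n')+3\sum_{i\le\bar n}\eta_i^2+\bar n\Xi^2,\qquad r\le2\bar n.$$

Since $N\ge M\max\{w(n'),\bar n\}$,

$$M\gamma^2\le2+\sigma^{-2}\Big(5+\frac{12U^{*2}}{\bar n}+\frac3{\bar n}\sum_{i\le\bar n}\eta_i^2+4\Xi^2\Big).\tag{13}$$

By independence and Doob's inequality, the two middle terms in the bracket have conditional expectations, given $\bar n$, of at most $48\sigma^2$ and $3\sigma^2$. Also $\mathbb E[\Xi^4]\le\kappa\sigma^4\sum_ii^{-2}$, so $\mathbb E[\Xi^2]\le1.3\sigma^2\sqrt\kappa$. As $\beta\ge1$,

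$$M\,\mathbb E[\gamma^2]\le53+5\sigma^{-2}+5.2\sqrt\kappa\le64\beta.$$

In case (c), take $\bar n=n=n'=n''=N_k^A(\nu)$, which is determined by the seed and $X$. No round is incomplete, so (13) holds without the term in $\Xi$. Taking expectations over $Y$ alone gives the conditional bound. ∎

**Proof of Lemma 6.2.** We use the Berry–Esseen bound for self-normalized sums (Bentkus et al. [1996], Shao [2005]). For independent centered variables $\zeta_i$ with finite third moments and positive total variance,

$$\sup_x\Big|\mathbb P\Big(\frac{\sum\zeta_i}{(\sum\zeta_i^2)^{1/2}}\le x\Big)-\Phi(x)\Big|\le C\,\frac{\sum\mathbb E|\zeta_i|^3}{(\sum\mathbb E\zeta_i^2)^{3/2}}.\tag{14}$$

Put $\delta=\gamma+\sqrt{\beta/M}$. We may assume $\delta\le1/4$. Rescale $c$ so that the numbers $p_k=c_k^2\sigma_k^2/N_k$ sum to one.

For each sealed reward $H$ of arm $k$, form $\zeta=c_k(H-\mu_k)/N_k$. Let $\Sigma=\sum\zeta$ and $W^2=\sum\zeta^2$. Then

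$$\mathbb E[W^2]=\sum_kp_k\frac{m_k}{N_k}\ge1-\gamma^2\ge\frac34,\qquad \sum\mathbb E|\zeta|^3\le\sqrt{\beta/M},\qquad \operatorname{Var}(W^2)\le\beta/M.$$

By (14), the distribution function of $\Sigma/W$ is within $C\delta$ of $\Phi$. By Chebyshev's inequality, $\mathbb P(W^2<1/2)\le16\delta^2$.

Write $\mathcal T_c=(\Sigma+b)/v$, where $b=\sum_kc_kV_k/N_k$ and $v^2=\sum_kc_k^2\hat\sigma_k^2/N_k$. Then $|b|\le\sum_k\sqrt{p_k}\,\gamma_k\le\delta$.

Let $\tilde V_k$ and $\tilde Q_k$ be the sum and the sum of squares of the centered sealed rewards of arm $k$. Direct calculation gives

$$v^2-W^2=\sum_k\frac{c_k^2}{N_k(N_k-1)}\Big\{\frac{\tilde Q_k}{N_k}+Q_k-\frac{(\tilde V_k+V_k)^2}{N_k}\Big\}.$$

Therefore

$$\mathbb E|v^2-W^2|\le\sum_k\frac{2p_k}{\sigma_k^2N_k}\Big(2\sigma_k^2+Q_k+\frac{V_k^2}{N_k}\Big)\le\frac4M+2\gamma^2\le4\delta^2.$$

Outside an event of probability at most $8\delta$, we thus have $W^2\ge1/2$ and $|v^2-W^2|\le\delta$. Then $|v/W-1|\le2\delta$ and $|b/W|\le2\delta$, so

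$$\Sigma/W\le x-2\delta(1+|x|)\ \Longrightarrow\ \mathcal T_c\le x\ \Longrightarrow\ \Sigma/W\le x+2\delta(1+|x|).$$

Finally, $\sup_x|\Phi(x\pm2\delta(1+|x|))-\Phi(x)|\le C\delta$ for $\delta\le1/4$. ∎

**Proof of Lemma 6.3.** Fix an integer $q\ge2$ and $\epsilon\in(0,1)$. Put $t_i=n_-q^i$ for $0\le i\le I=\lfloor\log_q(n_+/n_-)\rfloor$. Then $\log I\sim\log\log\rho$.

The standardized increments $\{S(t_i)-S(t_{i-1})\}/\sqrt{t_i-t_{i-1}}$ are $I$ independent standard normals. With probability tending to one, their minimum is below $-(1-\epsilon)\sqrt{2\log I}$. A union bound also gives $S(t_i)\le2\sqrt{t_i\log I}$ for all $i$, with probability at least $1-(I+1)I^{-2}$. On both events, some $i$ satisfies

$$S(t_i)/\sqrt{t_i}\le-\sqrt{2\log I}\,\big\{(1-\epsilon)\sqrt{1-1/q}-\sqrt{2/q}\big\}.$$

Letting $q\to\infty$ and $\epsilon\to0$ sufficiently slowly with $T$ proves the lemma. ∎

**Proof of Lemma 6.4.** With $v=y^{-1/2}$, we have $g'(y)=-\tfrac12v^3\phi(v-z)$. The function $v^3\phi(v-z)$ increases up to $v_*=(z+\sqrt{z^2+12})/2$ and decreases afterwards. Hence $g$ is concave on $[0,y_*]$ and convex on $[y_*,\infty)$, where $y_*=v_*^{-2}\le1/3$. The tangent at $\ell\ge1$ therefore lies below $g$ on $[y_*,\infty)$.

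With $v=\ell^{-1/2}\le1$, the value of this tangent at zero is

$$\Phi(v-z)+\tfrac12v\,\phi(v-z)\le\Phi(1)+\tfrac12\phi(1)<1=g(0),$$

because $\Phi+\phi/2$ is increasing on $(-\infty,2)$. So the tangent lies below $g$ at both ends of $[0,y_*]$. By concavity, it lies below $g$ on that interval as well. ∎
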